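# Sharp smoothness and one-hidden-layer approximation exponents in strongly convex, fully actuated discounted control problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Discounted infinite horizon; Differentiability of the optimal policy; Neural networks; Curse of dimensionality

**Abstract.** Discounted infinite-horizon problems are studied with state equation $x_{t+1}=u_t+\xi_t$ on compact convex subsets of $\mathbb R^d$, a $C^\infty$ strongly convex cost, and interior optimal controls. An explicit number $s^*\in(2,\infty]$ is found that depends only on the discount factor $\beta$, the condition number $\kappa$ of the cost, and a bound $p$ on the singular mass of the disturbance law. The optimal stationary policy is of class $C^{s-1}$ for $2<s<s^*$. For every $s>s^*$ and $d\ge2$, there is a problem in which it is not. For $d\ge 2$, the performance loss of one-hidden-layer networks with $n$ units, arbitrary continuous activations and unrestricted weights decays in $n$ with worst-case exponent exactly $2(s^*-1)/(d-1)$. Hence a positive exponent independent of $d$ holds throughout the class if and only if $p=0$ or $\kappa\le1+2(1+\sqrt2)(1+\beta)$.

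## 1. Introduction

In a discounted infinite-horizon stochastic optimal control problem, the decision maker seeks one feedback law to be used at every stage. A formula for it is rarely available, so it is commonly replaced by a neural network. One then wants to know how the number of units needed for a given performance depends on the number $d$ of state variables.

Gnecco and Sanguineti (2018) approach this question in three steps. They relate the loss in performance to the error in the policy, prove that the optimal policy has many derivatives, and apply an approximation bound for sigmoidal networks whose exponent does not depend on $d$. They single out the second step as the delicate one. The general theory for infinite horizons gives one derivative of the policy (Santos, 1991; Montrucchio, 1998), while the bound of Barron (1993) calls for about $d/2$. They obtain the missing derivatives by adapting a result of Blume et al. (1982), which relies on a disturbance with a smooth density.

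Two questions remain. How smooth is the optimal policy without such a density? And when smoothness is lost, do the networks fail, or only the proof? We answer both for the state equation $x_{t+1}=u_t+\xi_t$ on compact convex sets, with a $C^\infty$ strongly convex cost and interior optimal controls. The results are the following.

(a) We give an explicit critical order $s^*$ below which the optimal cost-to-go function is always smooth, with the policy one order lower (Theorem 3.2). In particular, any disturbance density, however irregular, yields a $C^\infty$ policy.

(b) We show that $s^*$ cannot be increased in any dimension $d\ge2$ (Theorem 3.3). In the extremal problems, the Fourier transform of the policy is also large on a substantial set of high frequencies (Theorem 4.1).

(c) For $d\ge2$, we determine the worst-case exponent $2(s^*-1)/(d-1)$ of the loss of one-hidden-layer networks with freely chosen continuous activations (Theorems 5.1 and 5.2). So, whenever $s^*<\infty$, these networks suffer from the curse of dimensionality, although the cost is $C^\infty$ and the dynamics are linear.

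(d) We locate the dimension at which optimal policies can leave Barron's class. We also show that adding a small smooth disturbance moves the curse from the exponent into the constant (Corollaries 5.4 and 5.5).

For instance, let $\beta=0.95$ and $\kappa=200$. Every deterministic problem in our class then has a $C^\infty$ policy, and so does every problem whose disturbance has a density. Now let the disturbance be zero with probability $0.1$ and have a density otherwise. For each $d\ge 2$ there is such a problem whose policy is not $C^2$, and in which every one-hidden-layer network with $n$ units loses at least $c\,n^{-3.6/(d-1)}$.

The closest earlier work concerns differentiability. Santos (1991) proved that the policy is $C^1$, and Santos and Vigo-Aguiar (1998) treat a stochastic version. Araujo (1991) and Santos (1993) showed by examples that higher derivatives can fail to exist. To our knowledge, the critical order has not been determined before.

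Among results on networks, Dong et al. (2019) exhibit one-dimensional problems with finitely many actions and fractal value functions. Positive results are available for uniformly elliptic problems with a large discount rate (Feng and Lu, 2026) and for deep networks with finitely many actions (Jentzen et al., 2025). Maiorov (1999) found the rate $n^{-r/(d-1)}$ for ridge approximation of a Sobolev ball. His lower bound concerns the worst function in the ball, which need not be the policy of a problem with a $C^\infty$ cost.

Several of our tools are borrowed. Costs with a prescribed optimal policy go back to Boldrin and Montrucchio (1986); see also Mitra and Sorger (1999). Balancing contraction against a power of the expansion rate is the usual mechanism for the smoothness of invariant sections (Hirsch et al., 1977). The quadratic inequality behind Theorem 3.2 is the sector condition of absolute stability theory. Eldan and Shamir (2016) derived lower bounds from the fact that ridge functions have Fourier transforms supported on lines.

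Section 2 states the problem and Section 3 gives the critical order. Section 4 constructs the extremal problems, Section 5 treats networks, and Section 6 discusses the scope of the results. Proofs are in Appendix A, and auxiliary lemmas are in Appendix B.

## 2. The discounted infinite-horizon problem

Let $X,U\subset\mathbb R^d$ be compact convex sets with nonempty interiors. Consider
$$x_{t+1}=u_t+\xi_t,\qquad x_t\in X,\quad u_t\in U,\quad t=0,1,\dots \tag{1}$$
The disturbances are independent and have a common law $\nu$, whose support $\Xi$ satisfies $U+\Xi\subset\operatorname{int}X$. Thus the decision maker selects the next state up to a disturbance, as in the reduced-form models of economic dynamics (Stokey and Lucas, 1989). Let $h$ be the stage cost and $\beta\in(0,1)$ the discount factor. A policy is *admissible* if it is a continuous map $g:X\to U$.

**Problem P.** Find an admissible policy that minimizes, for every $x_0\in X$,
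$$J^g(x_0)=\mathbb E\sum_{t\ge0}\beta^t h(x_t,g(x_t)).$$

When $h$ is continuous and strongly convex, the optimal cost-to-go function $J^\circ$ is convex. It is the unique continuous solution of
$$J^\circ(x)=\min_{u\in U}Q(x,u),\qquad Q(x,u)=h(x,u)+\beta\int J^\circ(u+\xi)\,\nu(d\xi). \tag{2}$$
The minimizer $g^\circ(x)$ is unique and continuous, and it solves Problem P.

For nonintegral $s$, $C^s$ denotes the usual Hölder class. The space $C^s(X)$ consists of restrictions to $X$ of $C^s$ functions on $\mathbb R^d$. Unless stated otherwise, positive constants $c,C$ may depend on the problem, and hence on $d$.

## 3. The critical order of smoothness

Fix $\kappa>1$.

**Assumption 3.1.**

(i) The cost $h$ is $C^\infty$ near $X\times U$, and $I\preceq D^2h\preceq\kappa I$ on $X\times U$.

(ii) $g^\circ(X)\subset\operatorname{int}U$.

The lower bound $I$ is a normalization, since multiplying $h$ by a positive constant does not change $g^\circ$.

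For $p\in[0,1]$, let $\mathcal C_p$ be the class of problems satisfying Assumption 3.1 in which the singular part of $\nu$, with respect to Lebesgue measure, has mass at most $p$. So $\mathcal C_0$ requires a density, and $\mathcal C_1$ allows any law. Let $\mathcal C_{\rm det}$ be the subclass of $\mathcal C_1$ in which $\nu$ is a point mass.

For $H\in[1,\kappa]$ and $\theta\in[0,1]$, put
$$F(H)=(H-1)(\kappa-H),\qquad G(H)=(1+\beta H)(\kappa+\beta H),$$
$$\lambda(\theta,H)=\sqrt{\frac{F(H)}{G(1-\theta+\theta H)}}.$$
With $\inf\emptyset=\infty$, define
$$s_p=\inf\left\{\frac{\ln(1/(\beta\theta))}{\ln\lambda(\theta,H)}:\ 0<\theta\le p,\ \ 1<H<\kappa,\ \ \lambda(\theta,H)>1\right\}. \tag{3}$$
Define $s_{\rm det}$ in the same way with $\theta=1$. From now on, $(\mathcal C,s^*)$ stands for either $(\mathcal C_p,s_p)$ or $(\mathcal C_{\rm det},s_{\rm det})$.

**Proposition 3.1.** *One has $s^*>2$ and $s_0=\infty$. For $p>0$,*
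$$s_p=\infty\iff\kappa\le1+2(1+\sqrt2)(1+\beta).$$
*Moreover,*
$$s_{\rm det}=\infty\iff(1-\beta)^2(\kappa+1)^2\le8\kappa(1+\beta^2).$$

**Theorem 3.2.** *For every problem in $\mathcal C$ and every $s\in(2,s^*)$, one has $J^\circ\in C^s(X)$ and $g^\circ\in C^{s-1}(X)$. Also, $I\preceq D^2J^\circ\preceq\kappa I$.*

**Theorem 3.3.** *For every $d\ge2$ and $s>s^*$, there is a problem in $\mathcal C$ with $J^\circ\notin C^s(X)$ and $g^\circ\notin C^{s-1}(X)$.*

**Remark 3.1.** For fixed $\kappa$, deterministic problems have $C^\infty$ policies once $\beta$ is close enough to one. Disturbances can destroy this property: if $\kappa\ge5+4\sqrt2$, then $s_p<\infty$ for all $\beta\in(0,1)$ and $p>0$. For the example in the Introduction, the pair $(\theta,H)=(0.1,45)$ gives $s_{0.1}<2.79$.

The next statement is the form taken here by the relations between error and loss in Gnecco and Sanguineti (2018, Theorems 3.1 and 3.3).

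**Proposition 3.4.** *Under Assumption 3.1, every admissible $g$ satisfies, for all $x\in X$,*
$$\tfrac12|g(x)-g^\circ(x)|^2\le J^g(x)-J^\circ(x)\le\frac{\kappa}{1-\beta}\|g-g^\circ\|_\infty^2.$$

## 4. A family of extremal problems

Write $D=[-1,1]^d$, $K=(-3,3)^d$, and $\hat f(\omega)=\int f(z)e^{-2\pi i\langle\omega,z\rangle}dz$. All our negative results follow from the next theorem, in which $g_1^\circ$ is the first component of $g^\circ$.

**Theorem 4.1.** *Let $d\ge2$, $s'>s^*$ and $\delta\in(0,1)$. There are a problem in $\mathcal C$, a cube $a_0+K\subset X$, an integer $b\ge2$, a constant $c>0$, and a continuous function $f$ supported in $D$, such that:*

*(i) the function $g_1^\circ(a_0+z)-f(z)$ is affine on $K$;*

*(ii) for each $\Lambda=b^t$, $t\ge1$, there is a set $\Omega_\Lambda\subset[\Lambda,2\Lambda]^d$ of measure at least $\Lambda^{d-\delta}$ on which*
$$|\hat f(\omega)|\ge c\,\Lambda^{1-s'-\delta-d/2}.$$

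In these problems, the policy stretches a cube for $m$ stages and then folds it back over itself many times. A small smooth bump in the cost is thereby copied into $J^\circ$ at all scales. The folds are irregularly spaced, which spreads the Fourier transform. We give the data here and verify the claims in Appendix A.3.

**Parameters.** Choose a pair $(\theta,H)$ allowed in the definition of $s^*$ with $\beta\theta\,\lambda(\theta,H)^{s'}>1$. Put $\hat\beta=\beta\theta$. By continuity, there are $H_0\in(1,\kappa)$ and $\lambda>1$ such that, with $\bar H=(1-\theta)H_0+\theta H$,
$$\lambda^2<F(H)/G(\bar H),\qquad\hat\beta\lambda^{s'}>1. \tag{4}$$
The first inequality gives $\hat\beta\lambda^2<1$, because $\hat\beta(H-1)<1+\beta\bar H$. It is also equivalent to the existence of $\gamma>0$ with
$$\frac1{\kappa+\beta\bar H}+\frac{\lambda^2}{\kappa-H}<\frac1\gamma<\frac1{1+\beta\bar H}-\frac{\lambda^2}{H-1}. \tag{5}$$
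For a map $T:\mathbb R^d\to\mathbb R^d$, set
$$q_T(x,u)=\tfrac12H|x|^2-\tfrac12\beta\bar H|u|^2+\tfrac12\gamma|u-T(x)|^2.$$

Next choose, in this order, a small $\eta_0\in(0,1)$, a large integer $m$, and a small $\varepsilon\in(0,1)$. Take an integer $N\ge16$ such that
$$b=2^{10}N,\qquad \eta=b\lambda^{-m}\in[\eta_0/2,\eta_0].$$

**The fold and the bump.** Let $\mathcal A\subset\{\pm4,\pm8,\dots,\pm4N\}$ be the symmetric set given by Lemma B.4. Choose a smooth $\zeta:\mathbb R\to[-2,2]$ with $\zeta(y)=\pm(y-k)$ on $[k-1,k+1]$ for each $k\in\mathcal A$, the signs alternating along $\mathcal A$, and with $|\zeta|>1$ elsewhere. Using one fixed transition profile, we make its first two derivatives bounded by absolute constants. We apply $\zeta$ to vectors componentwise.

Fix also $\varphi(z)=\prod_i\varphi^{(1)}(z_i)$, where $\varphi^{(1)}\not\equiv0$ is smooth, even, nonnegative, and supported in $\{1/32\le|y|\le1/16\}$.

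**The cycle.** Let $O$ be the rotation by $2\pi/(m+1)$ in the first two coordinates. Take $a_0$ far out on the first axis. For $0\le i\le m$, put $a_i=O^ia_0$ and $K_i=a_i+\lambda^iK$; these cubes are disjoint. Set $a_{m+1}=a_0$ and $K_{m+1}=K_0$, and define
$$T_i(x)=a_{i+1}+\lambda(x-a_i)\quad(i<m),\qquad T_m(x)=a_0+\zeta(\eta(x-a_m)).$$

**The cost and the disturbance.** We shall construct $h_0\in C^\infty(\mathbb R^{2d})$ with $I\preceq D^2h_0\preceq\kappa I$ and
$$h_0(x,u)=\begin{cases}q_{T_i}(x,u)&\text{on }K_i\times K_{i+1},\ i<m,\\ q_{T_m}(x,u)+\varepsilon\varphi(\lambda^{-m}(x-a_m))&\text{on }K_m\times K_0,\\ \tfrac12H_0(|x|^2+|u|^2)&\text{if }|(x,u)|\ge R.\end{cases} \tag{6}$$
Here the ball of radius $R$ contains all the sets $K_i\times K_{i+1}$.

Let $U$ and $X$ be the closed balls about the origin of radii $2R$ and $9R$. Let $\nu_1$ be uniform on a ball of radius $R$ whose centre $\bar\xi$ has norm $5R$. The problem is defined by
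$$\nu=\theta\delta_0+(1-\theta)\nu_1,\qquad h(x,u)=h_0(x,u)-\beta(1-\theta)H_0\langle\bar\xi,u\rangle, \tag{7}$$
where $\delta_0$ is the point mass at the origin. The singular mass of $\nu$ is $\theta$, and the problem is deterministic when $\theta=1$.

## 5. Approximation by one-hidden-layer networks

A network with $n$ units is a function
$$\tilde g(x)=\sum_{i=1}^nc_i\,\sigma_i(\langle v_i,x\rangle+b_i),\qquad c_i,v_i\in\mathbb R^d,\quad b_i\in\mathbb R. \tag{8}$$
The weights are unrestricted. The activations $\sigma_i$ are arbitrary continuous functions, which may be adapted to the problem and to $n$. Define
$$e_n=\inf_{\tilde g}\ \sup_{x\in X}\big(J^{\tilde g}(x)-J^\circ(x)\big),$$
where the infimum is over admissible networks (8).

**Theorem 5.1.** *Let $d\ge2$ and $2<s<s^*$. Every problem in $\mathcal C$ has*
$$e_n=O\big(n^{-2(s-1)/(d-1)}\big).$$
*This rate is achieved with one fixed analytic sigmoidal activation. With the logistic activation, the loss is $O(n^{-2(s-1)/d})$.*

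**Theorem 5.2.** *Let $d\ge2$ and $s>s^*$. There are a problem in $\mathcal C$ and $c>0$ such that, for every $n\ge1$ and every network (8),*
$$\int_X|\tilde g-g^\circ|^2dx\ge c\,n^{-2(s-1)/(d-1)}. \tag{9}$$
*If $\tilde g$ is admissible, then $\int_X(J^{\tilde g}-J^\circ)\,dx$ is at least half the right-hand side.*

These two theorems and Proposition 3.1 give the following at once.

**Corollary 5.3.** *For $d\ge2$,*
$$\sup\{a:\ e_n=O(n^{-a})\text{ for every $d$-dimensional problem in }\mathcal C\}=\frac{2(s^*-1)}{d-1}.$$
*A positive exponent valid in all dimensions exists for $\mathcal C_p$ if and only if $p=0$ or $\kappa\le1+2(1+\sqrt2)(1+\beta)$.*

Say that a function on $X$ is in *Barron's class* if each component has an extension $f$ with $\int(1+|\omega|)|\hat f(\omega)|\,d\omega<\infty$.

**Corollary 5.4.** *Let $d\ge2$. If $d<2s^*-4$, every optimal policy in $\mathcal C$ is in Barron's class. If $d>2s^*-4$, some optimal policy in $\mathcal C$ is not.*

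**Corollary 5.5.** *In the problem of Theorem 5.2, add to each $\xi_t$ an independent term $\epsilon\xi_t'$, where $\xi'_t$ has a fixed even $C^\infty$ density supported in the unit ball. For small $\epsilon>0$, the new problem satisfies Assumption 3.1 and has a $C^\infty$ disturbance density. With $c>0$ independent of $\epsilon$, it satisfies*
$$e_n\ge c\,n^{-2(s-1)/(d-1)}\qquad\text{for all }n\le c\,\epsilon^{-(d-1)/(s-1)}.$$
*In particular, a bound $e_n\le C_\epsilon/n$ for all $n$ requires $C_\epsilon\ge c'\epsilon^{\,2-(d-1)/(s-1)}$, with $c'>0$ independent of $\epsilon$.*

## 6. Discussion

For the classes studied here, smoothness is the actual obstacle to dimension-independent rates with one hidden layer. Where the worst-case order of smoothness is finite, no choice of activations or weights restores such rates. The obstacle comes from the infinite horizon, since the finite-horizon policies used in Appendix A.2 are all $C^\infty$.

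Our results do not contradict those of Gnecco and Sanguineti (2018), who work under different assumptions and with a general state equation. For equation (1), they show that the smoothness of the density can be dropped, whereas its existence cannot be dropped above an explicit condition number.

Some cases are not settled. We do not decide the endpoint $s=s^*$, and we prove sharpness only for $d\ge2$. For the logistic activation, the worst-case exponent is located only between $2(s^*-1)/d$ and $2(s^*-1)/(d-1)$. The positive results do not cover underactuated or nonlinear systems, or active constraints. The lower bounds do not cover networks with several hidden layers.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Let $\rho(r)$ be the maximum of $\beta\theta\lambda(\theta,H)^r$ over $H\in[1,\kappa]$ and $\theta\in[0,p]$. In the deterministic case, take $\theta=1$. By (3) and compactness,
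$$\rho(r)<1\qquad\text{for }0<r<s^*. \tag{10}$$
Conversely, $\rho(r)<1$ implies $r\le s^*$. Comparing factors gives $\beta\theta F(H)<G(1-\theta+\theta H)$, so $\rho(2)<1$. Continuity of $\rho$ gives $s^*>2$. Clearly $s_0=\infty$.

For $p>0$, the supremum of $\lambda^2$ is $(\kappa-1)^2/[4(1+\beta)(\kappa+\beta)]$, approached as $\theta\to0$. It is at most one exactly when $\kappa-1\le2(1+\sqrt2)(1+\beta)$.

Finally,
$$G(H)-F(H)=(1+\beta^2)H^2-(1-\beta)(\kappa+1)H+2\kappa.$$
This polynomial is positive outside $(1,\kappa)$. So it is nonnegative on $(1,\kappa)$ exactly when its discriminant is nonpositive. ∎

### A.2. Proofs of Theorem 3.2 and Proposition 3.4

**Step 1: smooth approximations.** Choose a convex $V_0\in C^\infty(\mathbb R^d)$ uniformly close to $J^\circ$ on $X$. For example, smooth the maximum of finitely many affine minorants. Define
$$W_j(u)=\int V_j(u+\xi)\,\nu(d\xi),\qquad V_j(x)=\min_{u\in U}\{h(x,u)+\beta W_{j-1}(u)\},$$
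and call the minimizer $g_j(x)$. The $V_j$ are convex and converge uniformly to $J^\circ$. Strong convexity gives $|g_j-g^\circ|^2\le4\|V_0-J^\circ\|_\infty$. We may therefore assume that every $g_j$ takes values in $\operatorname{int}U$. By induction and the implicit function theorem, $g_j$ and $V_j$ are $C^\infty$ on $X$.

Write $P_j=D^2V_j$ and $L_j=Dg_j$. Differentiating the envelope and first-order conditions gives
$$D^2h(x,g_j(x))\binom vw=\binom{P_j(x)v}{-\beta\bar Pw},\qquad w=L_j(x)v,\quad\bar P=D^2W_{j-1}(g_j(x)). \tag{11}$$
Thus $\langle P_jv,v\rangle$ is the minimum over $w'$ of $D^2h[(v,w'),(v,w')]+\beta\langle\bar Pw',w'\rangle$. Since $\bar P\succeq0$ and $w'=0$ is allowed, $I\preceq P_j\preceq\kappa I$ for $j\ge1$.

**Step 2: a Lyapunov function for sensitivities.** For $j\ge1$, put
$$\mathcal E_j(x,v)=\langle(P_j(x)-I)v,(\kappa I-P_j(x))v\rangle\in[0,\kappa^2|v|^2].$$
The matrix $(D^2h-I)(\kappa I-D^2h)$ is positive semidefinite. Evaluating it at $(v,w)$ and using (11), we get
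$$\mathcal E_j(x,v)\ge\langle w+\beta\bar Pw,\ \kappa w+\beta\bar Pw\rangle\ge|w|^2. \tag{12}$$
In particular, $\|L_j\|\le\kappa$.

Let $j\ge2$, $y=g_j(x)$ and $w\ne0$. Set $H(\xi)=\langle P_{j-1}(y+\xi)w,w\rangle/|w|^2\in[1,\kappa]$. The inequality $|Pw|^2\ge\langle Pw,w\rangle^2/|w|^2$, applied to $\bar P$ and to $P_{j-1}(y+\xi)$, gives
$$\mathcal E_j(x,v)\ge G\Big(\int H\,d\nu\Big)|w|^2,\qquad\mathcal E_{j-1}(y+\xi,w)\le F(H(\xi))|w|^2.$$

Let $\nu_{\rm s}$ be the singular part of $\nu$, and fix $r\in(2,s^*)$. We have $\int H\,d\nu\ge1+\int(H-1)\,d\nu_{\rm s}$, and $G$ is increasing. Lemma B.1, applied to the image of $\nu_{\rm s}$ under $H(\cdot)$, yields
$$\beta\int\mathcal E_{j-1}(y+\xi,w)^{r/2}\,\nu_{\rm s}(d\xi)\le\rho(r)\,\mathcal E_j(x,v)^{r/2}. \tag{13}$$
In the deterministic case, (13) follows directly from the definition of $\rho$. It is trivial when $w=0$.

Approximate the density of $\nu-\nu_{\rm s}$ in $L^1$ by a function $\psi\in C_c^\infty$ with $U+\operatorname{supp}\psi\subset\operatorname{int}X$. Write
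$$\nu=\psi\,d\xi+\nu_{\rm s}+\nu_{\rm e},\qquad\mu=\nu_{\rm s}+|\nu_{\rm e}|.$$
By (12), inequality (13) holds with $\mu$ in place of $\nu_{\rm s}$ and $\rho(r)+\kappa^r\|\nu_{\rm e}\|$ in place of $\rho(r)$. By (10), we can choose $\psi$ so that this factor is at most some $\varrho\in(0,1)$.

For fixed $j$, define $\Phi_0(x)=x$ and $\Phi_{t+1}(x)=g_{j-t}(\Phi_t(x))+\xi_t$. Iterate the last inequality, and use (12) at the final step. For $0\le t<j$ this gives
$$\beta^t\int|D\Phi_t(x)v|^r\,d\mu^{\otimes t}\le C\varrho^t|v|^r, \tag{14}$$
with $C$ independent of $j,t,x$. Integration along the segment from $x$ to $x'$ and Jensen's inequality then give
$$\beta^t\int|\Phi_t(x)-\Phi_t(x')|^r\,d\mu^{\otimes t}\le C\varrho^t|x-x'|^r. \tag{15}$$

**Step 3: gaining regularity.** Let $k\ge2$ be an integer, let $\alpha\in(0,1]$, and suppose $r=k+\alpha<s^*$. Assume that the derivatives of $V_j$ of orders $2,\dots,k$ are bounded uniformly in $j\ge1$. We show that the $D^kV_j$ are uniformly $\alpha$-Hölder.

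For $j\ge2$, write $y=g_j(x)$, $y'=g_j(x')$, $L=L_j(x)$ and $L'=L_j(x')$. Let $\Delta_j(x,x')=D^kV_j(x)-D^kV_j(x')$. We claim that, uniformly in $j$,
$$\begin{aligned}\Delta_j(x,x')[v_1,\dots,v_k]={}&\beta\big(D^kW_{j-1}(y)-D^kW_{j-1}(y')\big)[Lv_1,\dots,Lv_{k-1},L'v_k]\\&+O\Big(|x-x'|\prod_i|v_i|\Big).\end{aligned} \tag{16}$$

Let $A,A'$ be the Hessians of $h+\beta W_{j-1}$ at $(x,y)$ and $(x',y')$. Put $Z=\binom IL$ and $Z'=\binom I{L'}$. By (11), $AZ=\binom{P_j(x)}0$, and likewise at $x'$. Hence
$$P_j(x)-P_j(x')=Z^\top(A-A')Z'.$$
This proves (16) for $k=2$. Letting $x'\to x$ in this identity gives
$$D^3V_j=D^3h[Z\cdot,Z\cdot,Z\cdot]+\beta D^3W_{j-1}(g_j)[L\cdot,L\cdot,L\cdot].$$
For $k\ge3$, further differentiation gives
$$D^kV_j=\beta D^kW_{j-1}(g_j)[L\cdot,\dots,L\cdot]+R_{j,k}.$$
The remainder is a polynomial in derivatives of $h$, derivatives of $W_{j-1}$ of orders $3,\dots,k-1$, and derivatives of $g_j$ of orders $1,\dots,k-2$.

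The formula $L_j=-(h_{uu}+\beta D^2W_{j-1}(g_j))^{-1}h_{ux}$ and the hypothesis bound the derivatives of $g_j$ up to order $k-1$. Thus $R_{j,k}$ and $L_j$ are uniformly Lipschitz, and (16) follows.

Now write
$$D^kW_{j-1}(y)-D^kW_{j-1}(y')=\int\Delta_{j-1}(y+\xi,y'+\xi)\,\nu(d\xi).$$
After a change of variables, the contribution of $\psi\,d\xi$ has norm at most $\|D^kV_{j-1}\|_\infty\|\nabla\psi\|_{L^1}|y-y'|$. Since $X$ is bounded, we obtain
$$\begin{aligned}|\Delta_j(x,x')[v_1,\dots,v_k]|\le{}&C|x-x'|^\alpha\prod_i|v_i|\\&+\beta\int\big|\Delta_{j-1}(y+\xi,y'+\xi)[Lv_1,\dots,Lv_{k-1},L'v_k]\big|\,\mu(d\xi).\end{aligned}$$
For $j=1$ the first term alone suffices, because $V_1$ is a fixed smooth function. By iteration, the left-hand side is at most
$$C\sum_{t<j}\beta^t\int|\Phi_t(x)-\Phi_t(x')|^\alpha\,|D\Phi_t(x')v_k|\prod_{i<k}|D\Phi_t(x)v_i|\;d\mu^{\otimes t}.$$
Apply Hölder's inequality with exponents $r/\alpha,r,\dots,r$. By (14) and (15), the sum is at most $C(1-\varrho)^{-1}|x-x'|^\alpha\prod_i|v_i|$, as required.

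**Step 4: conclusion.** It suffices to treat nonintegral $s$. Start from $\|D^2V_j\|\le\kappa$, and apply Step 3 with $\alpha=1$ until $k=\lfloor s\rfloor$ is reached. Then apply it with $\alpha=s-k$. By the Arzelà–Ascoli theorem, $J^\circ$ is $C^s$ on $\operatorname{int}X$, with the stated Hessian bounds.

Hence $Q$ is $C^s$ near $X\times U$. The implicit function theorem, applied to $\nabla_uQ(x,g^\circ(x))=0$, gives $g^\circ\in C^{s-1}(X)$. The identity $\nabla J^\circ=\nabla_xh(x,g^\circ(x))$ then gives $J^\circ\in C^s(X)$. This proves Theorem 3.2.

For Proposition 3.4, telescoping (2) along the trajectory of $g$ gives
$$J^g(x_0)-J^\circ(x_0)=\mathbb E\sum_t\beta^t\big[Q(x_t,g(x_t))-Q(x_t,g^\circ(x_t))\big].$$
We have $I\preceq D^2_uQ\preceq2\kappa I$, and the minimizer is interior. So each bracket lies between $\frac12|g-g^\circ|^2(x_t)$ and $\kappa|g-g^\circ|^2(x_t)$. ∎

### A.3. Proof of Theorem 4.1

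**Step 1: construction of $h_0$.** Start from $q_O$. For $i<m$, it has the same value and gradient at $(a_i,a_{i+1})$ as $q_{T_i}$. At $(a_m,a_0)$, it has the same value and gradient as $q_{a_0}$, the function associated with the constant map $a_0$.

Use Lemma B.2 to replace $q_O$ by these quadratics on the balls of radius $8\sqrt d\,\lambda^m$ about the respective points. The radii of the modified regions do not depend on $a_0$, so the regions are disjoint when $|a_0|$ is large. Apply the lemma once more, about the origin, to pass from $q_O$ to $\frac12H_0(|x|^2+|u|^2)$ outside a ball containing all these regions. This determines $R$.

Fix $\chi\in C_c^\infty((-4,4)^d)$ with $\chi=1$ on $K$. In the coordinates $x=a_m+\lambda^mz$ and $u=a_0+y$, add
$$\chi(z)\chi(\eta y)\Big[-\gamma\langle y,\zeta(bz)\rangle+\tfrac12\gamma|\zeta(bz)|^2+\varepsilon\varphi(z)\Big].$$
This term is supported where the function built so far equals $q_{a_0}$. It is $\eta^{-1}$ times a function of $(\eta(x-a_m),\eta y)$ whose second derivatives are bounded independently of $m$, $\eta$ and $\varepsilon$. Its Hessian is therefore $O(\eta_0)$.

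The eigenvalues of $D^2q_{a_0}$ lie in $(1,\kappa)$ and do not depend on $m$. So the Hessian bounds hold for a small $\eta_0$ chosen independently of $m$. This gives (6).

**Step 2: reduction to a deterministic problem.** For $|x|\ge R$, the cost is $\frac12H_0|x|^2$ plus a function of $u$. So $J^\circ(x)=\frac12H_0|x|^2+\text{const}$ there. This region contains $U+\operatorname{supp}\nu_1$. Substituting in (2) and using (7), we find
$$J^\circ(x)=\text{const}+\min_{u\in U}\{h_1(x,u)+\hat\beta J^\circ(u)\},\qquad h_1=h_0+\tfrac12\beta(1-\theta)H_0|u|^2.$$
Thus $g^\circ$ is the optimal policy for $x_{t+1}=u_t$ with cost $h_1$ and discount factor $\hat\beta$.

Near $|u|=2R$, the expression being minimized is $\frac12(1+\beta)H_0|u|^2$ plus a function of $x$. Its minimum is therefore interior, and the problem belongs to $\mathcal C$.

**Step 3: the optimal policy on the cycle.** Let $M_\tau$ be the Moreau envelope of Lemma B.3. Put
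$$B=\hat\beta^{m+1},\qquad\tau_m=0,\qquad\tau_i=\tau_{i+1}+\frac{\hat\beta^{m-i}}{\gamma\lambda^{2i+2}}\quad(i<m),\qquad\tau=\tau_0+\frac B\gamma.$$
Note that $Bb^2=\hat\beta\eta^2(\hat\beta\lambda^2)^m<1$. Define
$$\varphi_0=\varepsilon\varphi,\qquad\varphi_{t+1}=M_{\tau(Bb^2)^t}\varphi_t.$$
With $A_kz=bz-k$, set
$$w(z)=\sum_{t\ge0}B^t\sum_{k_1,\dots,k_t\in\mathcal A^d}\varphi_t(A_{k_t}\cdots A_{k_1}z). \tag{17}$$

By Lemma B.3(i), each function $M_{\tau'(Bb^2)^t}\varphi_t$ with $0\le\tau'\le\tau$ has the form
$$\varepsilon M_\sigma\varphi,\qquad0\le\sigma\le\varepsilon\tau/(1-Bb^2). \tag{18}$$
For small $\varepsilon$, these functions are smooth, even in each coordinate, and supported in $\operatorname{supp}\varphi$. After division by $\varepsilon$, they are as close to $\varphi$ as we wish in any fixed $C^r$ norm, uniformly in $t$ and $\tau'$.

The cubes $A_k^{-1}D$ are pairwise disjoint and lie in $[-1/128,1/128]^d$, which misses $\operatorname{supp}\varphi$. So the terms of (17) have pairwise disjoint supports in $D$. Those of level $t$ have Hessians $O(\varepsilon(Bb^2)^t)$, and the series converges in $C^2$.

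For small $\varepsilon$ and $0\le\tau'\le\tau$, Lemma B.3 now shows that $M_{\tau'}w$ is given by (17) with $\varphi_t$ replaced by $M_{\tau'(Bb^2)^t}\varphi_t$. In particular, $M_{\tau'}w$ is $C^2$ and supported in $D$. It is even in each coordinate because $\mathcal A$ is symmetric. By (17) and the definition of $\zeta$,
$$w(z)=\varepsilon\varphi(z)+B\sum_{k\in\mathcal A^d}(M_\tau w)(bz-k)=\varepsilon\varphi(z)+B\,(M_\tau w)(\zeta(bz)).$$

Put $w_i=\hat\beta^{m-i}M_{\tau_i}w$. The last identity and the semigroup property give
$$w_i(z)=\min_{z'}\Big\{\tfrac12\gamma\lambda^{2i+2}|z'-z|^2+\hat\beta w_{i+1}(z')\Big\}\qquad(i<m),$$
$$w_m(z)=\varepsilon\varphi(z)+\min_{z'}\Big\{\tfrac12\gamma|z'-\zeta(bz)|^2+\hat\beta w_0(z')\Big\}.$$
By the first-order condition, a minimizer either lies in $D$ or makes the quadratic term vanish. So it lies in $K$ whenever $z\in K$.

Define $V(x)=\frac12H|x|^2+w_i(\lambda^{-i}(x-a_i))$ on $K_i$. Since $\beta\bar H-\beta(1-\theta)H_0=\hat\beta H$, the two recursions and (6) say that
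$$h_1(x,u)+\hat\beta V(u)-V(x)\ge0\qquad\text{on }K_i\times K_{i+1},$$
with equality at some $u=g(x)\in K_{i+1}$ for each $x\in K_i$. These sets are open, so
$$\nabla_xh_1(x,g(x))=\nabla V(x),\qquad\nabla_uh_1(x,g(x))=-\hat\beta\nabla V(g(x)). \tag{19}$$

Let $(x_t)$ be an orbit of $g$, and let $(x_t')$ be any feasible path with the same initial state. Convexity and (19) give
$$\sum_t\hat\beta^t\big[h_1(x'_t,x'_{t+1})-h_1(x_t,x_{t+1})\big]\ge\sum_t(\ell_t-\ell_{t+1})=0,$$
where $\ell_t=\hat\beta^t\langle\nabla V(x_t),x_t'-x_t\rangle$ vanishes at $t=0$ and tends to zero. Hence $g=g^\circ$ on the cubes. On $K_0$, the first equation in (19) reads
$$g^\circ(a_0+z)=a_1+\lambda z-(\gamma\lambda)^{-1}\nabla w_0(z).$$
This proves (i), with $f=-(\gamma\lambda)^{-1}\partial_1w_0$.

**Step 4: the Fourier transform.** Put $\psi_t=M_{\tau_0(Bb^2)^t}\varphi_t$. Let $S(\omega)=\prod_iS_1(\omega_i)$, with $S_1$ as in Lemma B.4. Since $A_{k_t}\cdots A_{k_1}z=b^t(z-\sum_{j\le t}b^{-j}k_j)$,
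$$\hat w_0(\omega)=\hat\beta^m\sum_{t\ge0}\Pi_t(\omega)\,\hat\psi_t(b^{-t}\omega),\qquad\Pi_t(\omega)=(Bb^{-d})^t\prod_{j=1}^tS(b^{-j}\omega). \tag{20}$$
By (4), $B\ge\hat\beta(\eta_0/2)^{s'}b^{-s'}$. For large $m$ we therefore have
$$2^{-7d}B\ge b^{-s'-\delta},\qquad64^{-d}\ge b^{-\delta}.$$

For $\Lambda=b^t$, let $\Omega_\Lambda$ consist of the points $\Lambda y$ with $y\in[1,2)^d$ such that the first $t$ fractional base-$b$ digits of each $y_i$ are good in the sense of Lemma B.4. Then $|\Omega_\Lambda|\ge\Lambda^d64^{-td}\ge\Lambda^{d-\delta}$. On this set, $|S(b^{-j}\omega)|\ge(\sqrt N/4)^d\ge1$ for $1\le j\le t$. Since $\sqrt N/4=2^{-7}\sqrt b$,
$$|\Pi_t(\omega)|\ge\Lambda^{-s'-\delta-d/2}.$$

It remains to show that level $t$ dominates (20) on $\Omega_\Lambda$. The support and sign of $\varphi^{(1)}$ make $\hat\varphi$ positive on $[1,2]^d$. Fix an integer $r\ge d+s'+2$. By (18), for small $\varepsilon$ and all $j$,
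$$|\hat\psi_j|\ge c_1\varepsilon\ \text{ on }[1,2]^d,\qquad|\hat\psi_j(y)|\le C_1\varepsilon(1+|y|)^{-r}.$$
The constants $c_1,C_1$ depend only on $\varphi$ and $r$, and not on $m$. Divide the terms of the sum in (20) by $\varepsilon|\Pi_t(\omega)|$. Then:

- level $t$ has modulus at least $c_1$;
- level $t+l$ has modulus at most $C_1B^l$, since $|S|\le b^d$;
- level $t-l$ has modulus at most $C_1(b^{d-r}/B)^l\le C_1b^{-l}$.

As $m\to\infty$, we have $B\to0$ and $b\to\infty$. For large $m$, the other levels thus contribute at most $c_1/2$ in total. So $|\hat w_0|\ge c\Lambda^{-s'-\delta-d/2}$ on $\Omega_\Lambda$, with $c$ independent of $t$. Since $\omega_1\ge\Lambda$ there, (ii) follows. ∎

### A.4. Proofs of Theorem 3.3 and Corollary 5.4

For Theorem 3.3, apply Theorem 4.1 with $s'+2\delta<s$. If $g^\circ\in C^{s-1}(X)$, then $f$ belongs to the Sobolev space $H^r$ with $r=s'-1+2\delta$. But
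$$\int_{\Omega_\Lambda}|\omega|^{2r}|\hat f|^2d\omega\ge c\Lambda^{\delta}\to\infty.$$
So $g^\circ\notin C^{s-1}(X)$. By Step 4 of A.2, it follows that $J^\circ\notin C^s(X)$.

For Corollary 5.4, first let $d<2s^*-4$. By Theorem 3.2, $g^\circ$ has an extension in $H^r$ for some $r>d/2+1$. The Cauchy–Schwarz inequality puts it in Barron's class.

If $d>2s^*-4$, apply Theorem 4.1 with $s'+2\delta<d/2+2$. Then
$$\int_{\Omega_\Lambda}|\omega||\hat f|\,d\omega\ge c\Lambda^{2+d/2-s'-2\delta}\to\infty.$$
Barron's integral remains finite under multiplication by, and addition of, $C_c^\infty$ functions. By Theorem 4.1(i), $f$ is obtained from any extension of $g_1^\circ$ by these operations. So $g^\circ$ is not in Barron's class. ∎

### A.5. Proof of Theorem 5.1

By Theorem 3.2 and Jackson's theorem, polynomials of degree $k$ approximate $g^\circ$ uniformly on $X$ with error $O(k^{1-s})$. We use three known facts.

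- A scalar polynomial of degree at most $k$ is a sum of $\binom{k+d-1}{d-1}$ univariate polynomials of degree at most $k$ composed with linear forms (see Pinkus, 1999, Section 4).
- There is an analytic, strictly increasing sigmoid such that combinations of three units are dense in the continuous functions on a compact interval (Maiorov and Pinkus, 1999).
- On a compact interval, a polynomial of degree at most $k$ is a uniform limit of combinations of $k+1$ logistic units (Mhaskar, 1996; Pinkus, 1999).

Thus error $O(k^{1-s})$ is attained with $O(k^{d-1})$ units of the first sigmoid, or with $O(k^d)$ logistic units. These networks are admissible for large $k$, because $g^\circ(X)$ is a compact subset of $\operatorname{int}U$. Proposition 3.4 completes the proof. ∎

### A.6. Proof of Theorem 5.2

Choose $s'\in(s^*,s)$ and $\delta\in(0,1/4)$ such that
$$\frac{2s'-2+3\delta}{d-1-d\delta}\le\frac{2(s-1)}{d-1},$$
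and take the problem of Theorem 4.1. On $a_0+K$, the first component of $g^\circ-\tilde g$ equals $f-\mathcal R$, where $\mathcal R$ is a sum of $n+1$ continuous ridge functions. The extra function accounts for the affine part.

Let $\Lambda$ be the least power of $b$ with $\Lambda^{d-1-d\delta}\ge C_2n$. If the constant $C_2$ is large enough, the multiplier of Lemma B.5 satisfies
$$\int_{[\Lambda,2\Lambda]^d}(1-\Psi)\,d\omega\le\tfrac12\Lambda^{d-\delta}.$$
Hence $\int_{\Omega_\Lambda}\Psi\ge\frac12\Lambda^{d-\delta}$, and
$$\int_K|f-\mathcal R|^2\ge\int_{\Omega_\Lambda}\Psi|\hat f|^2\ge c\Lambda^{2-2s'-3\delta}\ge c'n^{-2(s-1)/(d-1)}.$$
This proves (9). The bound on the loss follows from Proposition 3.4. ∎

### A.7. Proof of Corollary 5.5

The support condition of Section 2 persists for small $\epsilon$. The added term is centred and $\|D^2J^\circ\|\le\kappa$, so it changes $\mathbb EJ^\circ(u+\xi)$ by at most $\kappa\epsilon^2/2$. By contraction, the function $Q$ changes uniformly by $O(\epsilon^2)$. By strong convexity, the optimal policy changes uniformly by $O(\epsilon)$. In particular, it remains interior.

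By (9), every network with $n$ units is at $L^2(X)$ distance at least $c\,n^{-(s-1)/(d-1)}-C\epsilon$ from the new policy. Proposition 3.4 gives the first bound. The second follows by taking the largest $n$ in the stated range. ∎

## Appendix B. Technical lemmas

**Lemma B.1.** *Let $r>2$, and let $\rho(r)$ be as in A.1 with $\theta\in[0,p]$. Every positive measure $\mu$ on $[1,\kappa]$ of mass at most $p$ satisfies*
$$\beta\int F^{r/2}d\mu\le\rho(r)\,G\Big(1+\int(H-1)\,d\mu\Big)^{r/2}.$$

*Proof.* Reflecting mass from the right half of $[1,\kappa]$ to the left half preserves the left-hand side and does not increase the right-hand side. So assume that $Y=H-1$ lies in $[0,(\kappa-1)/2]$.

Put $\phi(Y)=F(1+Y)^{r/2}$. The ratio $\phi(Y)/Y$ is largest at $Y_*=(\kappa-1)(r-2)/(2r-2)$. In the variable $t=1-2Y/(\kappa-1)$, the function $\phi$ is proportional to $(1-t^2)^{r/2}$, which is concave for $t^2\le1/(r-1)$. The point $Y_*$ corresponds to $t=1/(r-1)$.

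Replace $\phi$ on $[0,Y_*]$ by its tangent $Y\phi(Y_*)/Y_*$. The result $\tilde\phi$ is a concave majorant of $\phi$ on $[0,(\kappa-1)/2]$.

We may assume that $\mu$ has mass $\theta_1>0$. Let $\bar Y$ be the mean of $Y$ under $\mu/\theta_1$. Put $Y_0=\max(\bar Y,Y_*)$ and $\theta=\theta_1\bar Y/Y_0\le p$. Jensen's inequality gives
$$\beta\int\phi\,d\mu\le\beta\theta_1\tilde\phi(\bar Y)=\beta\theta\phi(Y_0)=\beta\theta\,\lambda(\theta,1+Y_0)^r\,G(1+\theta Y_0)^{r/2}.$$
Finally, $\theta Y_0=\int Y\,d\mu$. ∎

**Lemma B.2.** *(i) Let $T$ be affine, with linear part $l$ times an orthogonal matrix, where $0\le l\le\lambda$. Under (5), the eigenvalues of $D^2q_T$ lie in $(1,\kappa)$.*

*(ii) Let the quadratic polynomials $q,q'$ have Hessian eigenvalues in $(1,\kappa)$ and the same value and gradient at $z_0$. For each $R_0>0$, there is a smooth function with Hessian eigenvalues in $(1,\kappa)$ that equals $q'$ for $|z-z_0|\le R_0$ and equals $q$ for $|z-z_0|\ge CR_0$. The constant $C$ depends only on the two Hessians.*

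*Proof.* (i) After an orthogonal change of $x$, the Hessian consists of $d$ copies of
$$A=\begin{pmatrix}H+\gamma l^2&-\gamma l\\-\gamma l&\gamma-\beta\bar H\end{pmatrix}.$$
With $a=1+\beta\bar H$ and $a'=\kappa+\beta\bar H$,
$$\det(A-I)=(H-1)(\gamma-a)-\gamma l^2a,\qquad\det(\kappa I-A)=(\kappa-H)(a'-\gamma)-\gamma l^2a'.$$
Both determinants are positive by (5). Each matrix has a positive diagonal entry, namely $H-1+\gamma l^2$ and $a'-\gamma$. So both are positive definite.

(ii) Fix a smooth $\chi_1:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Consider
$$q+\chi_1\big(M^{-1}\ln(|z-z_0|/R_0)\big)(q'-q).$$
Since $q'-q$ is a quadratic form in $z-z_0$, the Hessian is a convex combination of $D^2q$ and $D^2q'$, plus $O(1/M)$. Take $M$ large and $C=e^M$. ∎

**Lemma B.3.** *For bounded continuous $f$, put $M_0f=f$ and $M_\tau f(z)=\min_y\{f(y)+|y-z|^2/(2\tau)\}$.*

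*(i) $M_\tau M_{\tau'}=M_{\tau+\tau'}$. For $a,b>0$, $M_\tau[af(b\,\cdot-k)]=a\,(M_{ab^2\tau}f)(b\,\cdot-k)$.*

*(ii) Let $f=\sum_lf_l$ converge in $C^2$, where the $f_l$ have pairwise disjoint compact supports and $\tau\sup_l\|D^2f_l\|_\infty<1$. Then $M_\tau f=\sum_lM_\tau f_l$, and $\operatorname{supp}M_\tau f_l\subset\operatorname{supp}f_l$.*

*(iii) If $\varphi\in C_c^\infty$, then $M_\tau\varphi$ is smooth for small $\tau$ and tends to $\varphi$ in every $C^r$ as $\tau\to0$.*

*Proof.* Part (i) follows by minimizing over the intermediate point and by changing variables.

In (ii), the objective is strongly convex, so the minimizer is the unique solution of $y+\tau\nabla f(y)=z$. The same holds for each $f_l$. The bijection $y\mapsto y+\tau\nabla f_l(y)$ is the identity outside $\operatorname{supp}f_l$, so it maps this support onto itself. For $z\in\operatorname{supp}f_l$, the minimizer for $f_l$ therefore lies in $\operatorname{supp}f_l$. There $f=f_l$ and $\nabla f=\nabla f_l$, so it is also the minimizer for $f$. For $z\notin\operatorname{supp}f_l$, the minimizer for $f_l$ is $z$ and the value is zero. The same is true for $f$ outside all the supports.

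For (iii), write $M_\tau\varphi(z)=\varphi(y)+\frac\tau2|\nabla\varphi(y)|^2$, where $y+\tau\nabla\varphi(y)=z$. By the implicit function theorem, $y$ is smooth in $(\tau,z)$ for $\tau$ near zero. The supports stay in $\operatorname{supp}\varphi$. ∎

**Lemma B.4.** *Let $b=2^{10}N$. There is a symmetric set $\mathcal A\subset\{\pm4,\dots,\pm4N\}$ with the following property. Put $S_1(y)=\sum_{k\in\mathcal A}e^{-2\pi iky}$, and call a digit $l\in\{0,\dots,b-1\}$ good if $|S_1|\ge\sqrt N/4$ on $[l/b,(l+1)/b)$. Then at least $b/64$ digits are good.*

*Proof.* Include each pair $\pm4j$ independently with probability $1/2$. Then
$$S_1(y)=\sum_{j=1}^N\cos(8\pi jy)+Y(y),\qquad Y(y)=\sum_{j=1}^N\epsilon_j\cos(8\pi jy),$$
with independent symmetric signs $\epsilon_j$.

The variance $v(y)$ of $Y(y)$ is at most $N$ and has mean $N/2$ over $[0,1]$. So $v\ge N/4$ on a set of measure at least $1/3$. Since $\mathbb EY^4\le3v^2$, the Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\sqrt N/4)\ge3/16$ on that set. By the symmetry of $Y$, we get $\mathbb P(|S_1|\ge\sqrt N/4)\ge3/32$ there.

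For some $\mathcal A$, the set $\{y\in[0,1):|S_1(y)|\ge\sqrt N/4\}$ therefore has measure at least $1/32$. It meets at least $32N$ of the $b$ intervals. An interval that meets it without being contained in it contains a solution of $S_1=\pm\sqrt N/4$. There are at most $16N$ such solutions, since $S_1$ is a nonconstant real trigonometric polynomial of degree at most $4N$. This leaves at least $16N=b/64$ good digits. ∎

**Lemma B.5.** *Let $d\ge2$, $\delta\in(0,1)$ and $\Lambda\ge1$. Let $f\in L^2$ be real and supported in $D$. Let $\mathcal R(z)=\sum_{i=1}^n\sigma_i(\langle v_i,z\rangle)$, with continuous $\sigma_i$ and unit vectors $v_i$. There is a function $\Psi:\mathbb R^d\to[0,1]$ such that*
$$\int_K|f-\mathcal R|^2dz\ge\int\Psi|\hat f|^2d\omega$$
*and*
$$\int_{[\Lambda,2\Lambda]^d}(1-\Psi)\,d\omega\le C\Lambda^d\big(n\Lambda^{-(1-\delta)(d-1)}+\Lambda^{-1}\big).$$
*The constant $C$ depends only on $d$ and $\delta$.*

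*Proof.* Put $k=\lceil\Lambda^{1-\delta}\rceil$ and $M=\lceil1/\delta\rceil$.

*An angular factor.* The real homogeneous polynomials of degree $k$ form a space of dimension $N_k=\binom{k+d-1}{d-1}$. Give it the inner product of normalized surface measure on the unit sphere. By rotation invariance, the squares of any orthonormal basis sum to $N_k$ on the sphere.

Choose an orthonormal basis of the subspace vanishing at $v_1,\dots,v_n$, which has codimension at most $n$. Let $q$ be the sum of the squares of this basis, divided by $N_k$. Then $q$ is homogeneous of degree $2k$ and vanishes on each line $\mathbb Rv_i$. On the sphere, $0\le q\le1$, and $1-q$ has mean at most $n/N_k$.

*A radial factor.* Define
$$E(r)=c_M\int_0^r\Big(\frac{\sin y}y\Big)^{2M}dy,$$
with $c_M$ chosen so that $E(+\infty)=1$. For $r>0$, we have $0\le E(r)\le1$ and $1-E(r)\le Cr^{1-2M}$. The function $E(r)/r$ is even and entire, with modulus at most $Ce^{2M|\operatorname{Im}r|}$. Set
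$$\Psi(\omega)=q(\omega)\left(\frac{E(|\omega|/(kM))}{|\omega|}\right)^{2k}.$$
On $\mathbb R^d$, this function is even, takes values in $[0,1]$, and vanishes on the lines $\mathbb Rv_i$. On $[\Lambda,2\Lambda]^d$,
$$1-\Psi(\omega)\le1-q(\omega/|\omega|)+Ck^{2M}\Lambda^{1-2M}\le1-q(\omega/|\omega|)+C\Lambda^{-1}.$$
Integration in polar coordinates gives the second assertion.

*A test function.* The radial factor is an entire function of $\sum_j\omega_j^2$. For complex $\omega$, one has $|\operatorname{Im}(\sum_j\omega_j^2)^{1/2}|\le|\operatorname{Im}\omega|$. So $\Psi$ extends to an entire function bounded by a polynomial times $e^{4|\operatorname{Im}\omega|}$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in the ball of radius $4/(2\pi)<1$.

Define $\psi\in L^2$ by $\hat\psi=\Psi\hat f$. It is real and supported in $[-2,2]^d$. Since $\hat\psi$ vanishes on $\mathbb Rv_i$, the image of the measure $\psi\,dz$ under $z\mapsto\langle v_i,z\rangle$ is zero. Hence $\int\psi\,\mathcal R\,dz=0$, whatever the size of the functions $\sigma_i$. Therefore
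$$\int\Psi|\hat f|^2=\int_K(f-\mathcal R)\psi\le\|f-\mathcal R\|_{L^2(K)}\Big(\int\Psi^2|\hat f|^2\Big)^{1/2}.$$
The first assertion follows because $\Psi^2\le\Psi$. ∎
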